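# Sharp limits on learning the dependence in hierarchical mixture hazards

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical generalized gamma random measures link the hazard rates of several populations, and two indices $\sigma,\sigma_0\in(0,1)$ determine the correlation between the hazards. We find how accurately these indices can be learned from survival times. We consider a fixed number of samples generated by the model itself, with the Dykstra–Laud kernel, a uniform base measure, and unknown mass and scale parameters. Let $\beta=\sigma\sigma_0$ and let $n_1\ge n_2$ be the two largest sample sizes. The optimal rate for $\beta$ is $n_1^{-\beta/(4+2\beta)}$. The optimal rate for $\sigma$, $\sigma_0$ and the correlation is $n_2^{-\beta/(4+2\beta)}$, and it does not improve if the hazard of the largest group is revealed exactly. Product-limit estimators attain these rates with no tuning and no logarithmic loss. The exponent is always below $1/6$, and equals $1/66$ when $\sigma=\sigma_0=1/4$. The mass, the scale and the covariance between survival functions have no consistent estimators.

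**Keywords:** Bayesian nonparametrics, completely random measures, hazard rate mixtures, hierarchical processes, hyperparameter estimation, minimax lower bounds.

**AMS Classification:** 62N02; 62C20; 62F15; 60G57.

## 1 Introduction

A hierarchical prior lets related samples share information, to a degree set by its hyperparameters. For survival data, Camerlenghi, Lijoi and Prünster [5] obtain such a prior by mixing a kernel against hierarchical completely random measures (CRMs). The specification they implement for $d$ groups is

$$
\begin{aligned}
\tilde h_\ell(t)&=\alpha\,\tilde\mu_\ell((0,t]),\qquad \ell=1,\dots,d,\\
\tilde\mu_\ell\mid\tilde\mu_0&\overset{\rm iid}{\sim}\mathrm{CRM}\Big(\tfrac{w^{-1-\sigma}e^{-w}}{\Gamma(1-\sigma)}\,dw\,\tilde\mu_0(dy)\Big),\\
\tilde\mu_0&\sim\mathrm{CRM}\Big(\tfrac{w^{-1-\sigma_0}e^{-w}}{\Gamma(1-\sigma_0)}\,dw\,c_0P_0(dy)\Big).
\end{aligned}\tag{1}
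$$

Here each CRM is identified by its Lévy intensity, the kernel is that of Dykstra and Laud [8], and $P_0$ is uniform on an interval $[0,T]$. In [5] the scale $\alpha$ and the mass $c_0$ receive hyperpriors, while $\sigma$ and $\sigma_0$ are held fixed. The correlation between the hazards depends only on the latter pair. A natural improvement would therefore be to learn the indices, and with them the strength of the dependence.

We determine how far this can go in the most favorable situation, where the data come from the model. The indices are learnable, but only at the rate $n_2^{-\beta/(4+2\beta)}$, where $\beta=\sigma\sigma_0$ and $n_2$ is the second largest sample size. Enlarging one reference cohort, even without bound, leaves this rate unchanged. The two parameters that carry hyperpriors in [5] cannot be estimated consistently at all.

Asymptotic work on mixture hazards has focused on the posterior of the hazards or survival functions [5, 6, 7]. We know of no earlier rate, upper or lower, for the indices of their mixing measures. The closest results concern other observation schemes.

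- For a sample observed directly from a discrete distribution whose weights have power-law index $\beta$, Franssen and van der Vaart [9] obtain the rate $n^{-\beta/2}$; see also [3]. In (1) the atoms are latent, and the exponent turns out to be divided by $2+\beta$.
- The jump activity of a process observed at high frequency is studied in [1, 4, 14, 15], and under additive noise in [12]. Our estimators borrow the comparison of an empirical transform at two arguments from this literature [15], together with local averaging against noise [11].
- Gloter and Hoffmann [10] prove that $n^{-1/(4H+2)}$ is the optimal rate for the Hurst index of a noisy fractional Brownian motion. Our exponent is theirs under the formal substitution $H=1/\beta$, and we share their separation of visible and hidden scales. Their Gaussian argument does not apply to paths with heavy-tailed jumps.
- That only some combinations of parameters are estimable on a bounded domain is familiar in spatial statistics [16].

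Section 2 describes the jumps of the hazards. Section 3 constructs the estimators and Section 4 gives the matching lower bounds. Section 5 draws the consequences for Bayesian inference. All proofs are in the Supplementary material.

## 2 Hierarchical generalized gamma hazards

Fix $d\ge2$. A change of time unit only rescales $\alpha$, so we take $T=1$. The parameter is
$$\theta=(\sigma,\sigma_0,c_0,\alpha)\in\Theta=(0,1)^2\times(0,\infty)^2.$$
Given the hazards in (1), the lifetimes $X_{\ell,i}$, $i\le n_\ell$, are independent with hazard $\tilde h_\ell$. We label the groups so that $n_1\ge\dots\ge n_d$. We write $\boldsymbol X$ for the data and $\mathbb P_\theta$ for the joint law of hazards and data. Limits are taken along a sequence of designs $\boldsymbol n=(n_1,\dots,n_d)$.

On $[0,1]$ the vector of hazards is a pure-jump Lévy process, and after time 1 it is constant. Conditioning on $\tilde\mu_0$, as in [5, Eq. (7)], gives $\mathbb E_\theta\exp\{-\sum_\ell u_\ell\tilde h_\ell(t)\}=e^{-t\Psi_\theta(u)}$ for $t\le1$, where

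$$\Psi_\theta(u)=\frac{c_0}{\sigma_0}\Big[\Big(1+\sum_{\ell}\frac{(1+\alpha u_\ell)^\sigma-1}{\sigma}\Big)^{\sigma_0}-1\Big].$$

Put

$$\beta=\sigma\sigma_0,\qquad \kappa=\frac{c_0\,\alpha^\beta}{\sigma_0\,\sigma^{\sigma_0}}.$$

Then $(\sigma,\beta,\kappa,\alpha)$, with $0<\beta<\sigma<1$, is a smooth system of coordinates on $\Theta$. The inequality $|x^p-y^p|\le|x-y|^p$, used with $p=\sigma$ and then with $p=\sigma_0$, shows that

$$\sup_{u\in[0,\infty)^d}\Big|\Psi_\theta(u)-\kappa\Big(\sum_\ell u_\ell^\sigma\Big)^{\sigma_0}\Big|\le C,\tag{2}$$

uniformly on compact subsets of $\Theta$.

For a Borel set $A$, the variable $\tilde\mu_0(A)$ has mean $c_0P_0(A)$ and variance $(1-\sigma_0)c_0P_0(A)$. Given $\tilde\mu_0$, the variable $\tilde\mu_\ell(A)$ has mean $\tilde\mu_0(A)$ and variance $(1-\sigma)\tilde\mu_0(A)$. Hence, for every $t>0$,

$$\varrho:=\mathrm{Corr}\big(\tilde h_1(t),\tilde h_2(t)\big)=\frac{1-\sigma_0}{2-\sigma-\sigma_0}.\tag{3}$$

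We also need the joint law of the jumps. Let $f_\sigma$ be the density of the positive stable variable $V$ with $\mathbb Ee^{-uV}=e^{-u^\sigma}$. Recall that $\mathbb EV^\beta=\Gamma(1-\beta/\sigma)/\Gamma(1-\beta)$. For $s>0$, $v\in(0,\infty)^d$ and $y\in(0,1]$, define

$$G(v)=\frac{v_1^\beta}{\mathbb EV^\beta}\prod_{\ell=1}^df_\sigma(v_\ell),\qquad \bar\nu_\theta(s,v,y)=b\,s^{-1-\beta}G(v),\qquad b=\frac{\kappa\beta}{\Gamma(1-\beta)}.$$

Thus $G$ is a probability density, and $\bar\nu_\theta$ depends on $\theta$ only through $(\sigma,\beta,\kappa)$. To a point $(s,v,y)$ we attach $r=s/v_1$ and the vector $a=rv$, whose first coordinate is $s$.

**Proposition 1.** *The vector of hazards is distributed as the process that jumps by $a$ at time $y$ for each point $(s,v,y)$ of a Poisson process with intensity*
$$\nu_\theta=\bar\nu_\theta\,\exp\Big\{(d-\sigma)(r/\alpha)^\sigma-(r/\alpha)\sum_\ell v_\ell\Big\}.$$
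*The difference $\nu_\theta-\bar\nu_\theta$ is integrable, and $\theta\mapsto\nu_\theta-\bar\nu_\theta$ is continuous in $L^1$.*

## 3 Product-limit estimation of the indices

By (2), the indices are determined by the Laplace transform of small increments of the hazards. These increments are not observed. Their exponentials can nevertheless be estimated by products of Kaplan–Meier type.

Let $R_\ell(t)=\#\{i:X_{\ell,i}\ge t\}$. Take $m=n_1$ when only the first sample is used, and $m=n_2$ when the first two are used. For $u\in\{1,2,4,\dots\}$ with $u^2\le m$, divide $(0,1]$ into $k_u=\lfloor m/u^2\rfloor$ equal blocks. For a block $B$, let $e_B$ equal $2k_u$ on its left half, $-2k_u$ on its right half, and zero elsewhere. Define

$$W_{\ell,B}(z)=\prod_{i:\,X_{\ell,i}\in B}\Big(1+\frac{z\,e_B(X_{\ell,i})}{R_\ell(X_{\ell,i})}\Big),\qquad \hat L_u(p,q)=\frac1{k_u}\sum_BW_{1,B}(pu)\,W_{2,B}(qu).$$

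Let $\hat u$ be the smallest $u$ with $\hat L_u(1,0)\le1/2$, and write $\hat\Lambda(p,q)=-\log\hat L_{\hat u}(p,q)$. With $m=n_1$, set

$$\hat\beta=\log_2\frac{\hat\Lambda(2,0)}{\hat\Lambda(1,0)},\qquad \hat\kappa=(1+\hat\beta)\,k_{\hat u}\,\hat u^{-\hat\beta}\hat\Lambda(1,0).$$

With $m=n_2$, set

$$\hat\sigma_0=\log_2\frac{\hat\Lambda(1,1)}{\hat\Lambda(1,0)}.$$

Finally, let $\hat\sigma=\hat\beta/\hat\sigma_0$ and obtain $\hat\varrho$ from (3). An undefined estimator is given an arbitrary value. Throughout, we write

$$\varepsilon_m=\varepsilon_m(\theta)=m^{-\beta/(4+2\beta)}.$$

**Theorem 1.** *Under $\mathbb P_\theta$, uniformly on compact subsets of $\Theta$:*

*(i) as $n_1\to\infty$, $\hat\beta-\beta=O_P(\varepsilon_{n_1})$ and $\hat\kappa-\kappa=O_P(\varepsilon_{n_1}\log n_1)$;*

*(ii) as $n_2\to\infty$, each of $\hat\sigma-\sigma$, $\hat\sigma_0-\sigma_0$ and $\hat\varrho-\varrho$ is $O_P(\varepsilon_{n_2})$.*

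## 4 Lower bounds

Our main result shows that smaller changes of the parameters cannot be detected.

**Theorem 2.** *Fix $\theta\in\Theta$ and let $\theta'=\theta'_{\boldsymbol n}\to\theta$. Primes denote quantities computed at $\theta'$.*

*(i) Suppose that $n_1\to\infty$ and*
$$|\sigma'-\sigma|+|\beta'-\beta|+\Big|\log\frac{\kappa'}\kappa+\frac{\beta'-\beta}{2+\beta}\log n_1\Big|=o(\varepsilon_{n_1}).$$
*Then the total variation distance between the laws of $\boldsymbol X$ under $\theta$ and $\theta'$ tends to zero.*

*(ii) Suppose that $n_2\to\infty$, $\beta'=\beta$, $\kappa'=\kappa$ and $\sigma'-\sigma=o(\varepsilon_{n_2})$. Then the total variation distance between the laws of $(\tilde h_1,\boldsymbol X)$ under $\theta$ and $\theta'$ tends to zero, however large $n_1$ is.*

In (ii) the observer knows the location and size of every jump of $\tilde h_1$, and hence the locations of all the jumps of all the hazards. This does not change the rate.

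The proof sets aside about $\varepsilon_m^{-2}$ jumps with a smooth law and reveals the hazards just after each of them. These jumps cut time into cells. Within a cell, the jump at the right end masks the total size of the small jumps, and sampling noise masks their effect on the lifetimes. An information inequality (Lemma 2) then shows that the information per cell is bounded on average.

**Corollary 1.** *Let $F$ be one of $\beta,\kappa,\sigma,\sigma_0,\varrho$. In the corresponding limit of Theorem 1, let $r_{\boldsymbol n}$ be its rate, evaluated at a fixed $\theta$. For every positive sequence $a_{\boldsymbol n}\to0$ there are $\theta'_{\boldsymbol n}\to\theta$ such that every estimator $\hat F$ satisfies*
$$\liminf\ \max_{\vartheta\in\{\theta,\theta'_{\boldsymbol n}\}}\mathbb P_\vartheta\big(|\hat F-F(\vartheta)|>a_{\boldsymbol n}r_{\boldsymbol n}\big)\ge\frac12.$$
*The rates at $\theta$ and $\theta'_{\boldsymbol n}$ have ratio tending to one. For $\sigma$, $\sigma_0$ and $\varrho$ the bound also holds for estimators that use $\tilde h_1$.*

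All five rates in Theorem 1 are therefore locally minimax at every point of $\Theta$.

**Remark 1.** The exponent is not caused by the nuisance parameters. If $c_0$ and $\alpha$ are known, one can still move $\sigma$ with $\beta$ fixed, which changes $\log\kappa$ by $O(|\sigma'-\sigma|)$. Theorem 2(i) then gives the lower bound $\varepsilon_{n_1}$ for $\sigma$, $\sigma_0$ and $\varrho$. This matches Theorem 1 whenever $n_1/n_2$ is bounded.

**Remark 2.** The lower bounds persist under independent censoring whose law does not involve $\theta$, because the censored data can be simulated from $\boldsymbol X$.

## 5 Consequences for Bayesian inference

We first identify which features of the prior can be learned at all. Let $\tilde S_\ell$ be the survival function of group $\ell$.

**Theorem 3.** *Let $n_2\to\infty$. A continuous function on $\Theta$ has an estimator consistent at every $\theta$ if and only if it depends on $\theta$ only through $(\sigma,\beta,\kappa)$. In particular, there is no such estimator of $\alpha$, of $c_0$, or of $\mathrm{Cov}(\tilde S_1(t),\tilde S_2(t))$ for any fixed $t>0$.*

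The covariance in question is the one computed in [5, Example 4]. Next, a hyperprior gives $\sigma$ a posterior whose spread has exactly the order found above.

**Corollary 2.** *Draw $\theta$ from a prior with a Lebesgue density on $\Theta$, draw $\boldsymbol X$ from $\mathbb P_\theta$, and draw $\theta^*$ from the posterior given $\boldsymbol X$. Under the resulting joint law, as $n_2\to\infty$:*

*(i) $(\sigma^*-\sigma)/\varepsilon_{n_2}(\theta)=O_P(1)$;*

*(ii) $\mathbb P\{|\sigma^*-x_{\boldsymbol n}(\boldsymbol X)|\le a_{\boldsymbol n}\varepsilon_{n_2}(\theta)\}\to0$ for all statistics $x_{\boldsymbol n}$ and all positive $a_{\boldsymbol n}\to0$.*

**Example 1.** The illustrations in [5] use $\sigma=\sigma_0=1/4$. Then $\varrho=1/2$, $\beta=1/16$ and $\varepsilon_m=m^{-1/66}$. To halve the optimal rate for the correlation, the second largest sample must grow by a factor of $2^{66}$.

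All these statements concern data generated by (1). We make no claim about the indices fitted to a fixed smooth hazard, for which they have no true value.

## A Supplementary material

We write TV for total variation distance and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le H$. For a vector, $|a|$ is the $\ell^1$ norm. The positive constants $c$ and $C$ may change from line to line and never depend on $\boldsymbol n$. By sharing the points of intensity $\min(\nu,\nu')$, two Poisson processes can be coupled to give

$$\mathrm{TV}\big(\mathrm{Poisson}(\nu),\mathrm{Poisson}(\nu')\big)\le1-e^{-\|\nu-\nu'\|_1}\le\|\nu-\nu'\|_1.\tag{4}$$

### A.1 Proofs of Section 2

#### A.1.1 Proof of Proposition 1

At an atom of $\tilde\mu_0$ of mass $w$, the masses of $\tilde\mu_1,\dots,\tilde\mu_d$ are independent with Laplace transform $\exp\{-w((1+u)^\sigma-1)/\sigma\}$. Their common law has density $x\mapsto e^{w/\sigma-x}$ with respect to the law of $(w/\sigma)^{1/\sigma}V$.

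Set $r=\alpha(w/\sigma)^{1/\sigma}$ and write the jumps of the hazards as $rv$. By the marking theorem, the points $(r,v,y)$ form a Poisson process with intensity

$$\frac{\kappa\beta}{\Gamma(1-\sigma_0)}\,r^{-1-\beta}\prod_\ell f_\sigma(v_\ell)\;e^{A-B},\qquad A=(d-\sigma)(r/\alpha)^\sigma,\quad B=r|v|/\alpha.$$

The substitution $s=rv_1$ gives $\nu_\theta$.

We have $|e^{A-B}-1|\le(e^A-1)+(1-e^{-B})$, and the mean of $1-e^{-B}$ under $\prod f_\sigma$ is at most $d(r/\alpha)^\sigma$. For $r_0\le1$, the integral of $|\nu_\theta-\bar\nu_\theta|$ over $\{r\le r_0\}$ is therefore at most $Cr_0^{\sigma-\beta}$, locally uniformly in $\theta$.

On $\{r>r_0\}$ both intensities are pointwise continuous in $\theta$, and their total masses are finite and continuous in $\theta$. By Scheffé's lemma they are continuous in $L^1$ on this set. Letting $r_0\to0$ completes the proof. □

### A.2 Proofs of Section 3

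#### A.2.1 Proof of Theorem 1

All bounds are uniform on a fixed compact subset of $\Theta$. Let $(p,q)$ be $(1,0)$, $(2,0)$ or, when $m=n_2$, $(1,1)$. The function $T_B(y)=\int_0^ye_B$ is a tent of height one on $B$. Integration by parts gives

$$Y_B:=\exp\Big\{u\int e_B\,(p\tilde h_1+q\tilde h_2)\,dt\Big\}=\exp\Big\{-u\int T_B\,d(p\tilde h_1+q\tilde h_2)\Big\}.$$

Hence the $Y_B$ are i.i.d. with values in $[0,1]$. Let $L_u(p,q)$ be their mean. The tent maps the uniform law on $B$ to the uniform law on $[0,1]$, so (2) yields

$$-\log L_u(p,q)=\frac1{k_u}\int_0^1\Psi_\theta(puz,quz,0,\dots,0)\,dz=\frac{\kappa\,u^\beta(p^\sigma+q^\sigma)^{\sigma_0}}{(1+\beta)\,k_u}+O(k_u^{-1}).\tag{5}$$

For $A>0$, let $\mathcal E_A$ be the event that $\tilde h_\ell(1)\le A$ and $R_\ell(1)\ge me^{-A}/2$ for each sample in use. Markov's and Chebyshev's inequalities give $\mathbb P_\theta(\mathcal E_A^c)\le2c_0\alpha/A+8e^A/m$. We claim that

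$$\mathbb E_\theta\big[(\hat L_u(p,q)-L_u(p,q))^2;\ \mathcal E_A\big]\le C_A/k_u.\tag{6}$$

Condition on the hazards, and suppose those in use are bounded by $A$. The processes
$$\mathcal M_\ell(t)=\#\{i:X_{\ell,i}\le t\}-\int_0^tR_\ell\tilde h_\ell$$
are orthogonal martingales with predictable variation $\int R_\ell\tilde h_\ell$; see [2, Chapter II]. Put $\phi_1=pu\,e_B$ and $\phi_2=qu\,e_B$, and let $Z$ solve

$$dZ(t)=Z(t-)\sum_{\ell=1}^2\frac{\phi_\ell(t)}{R_\ell(t)}\,\mathbb 1\{R_\ell(t)\ge me^{-A}/2\}\,d\mathcal M_\ell(t),\qquad Z(0)=1.$$

This is a bounded martingale that moves only on $B$. Call its terminal value $Z_B$. Given the history at the left end of $B$, the variable $Z_B$ has mean one. Since $\int\phi_\ell^2\le16u^2k_u\le16m$, Gronwall's inequality bounds its conditional second moment by

$$\exp\Big\{\frac{2Ae^A}m\sum_\ell\int\phi_\ell^2\Big\}\le C_A.$$

On $\mathcal E_A$, the product formula for the stochastic exponential reads $W_{1,B}(pu)W_{2,B}(qu)=Z_BY_B$. Given the hazards, the terms $(Z_B-1)Y_B$ are martingale differences with second moments at most $C_A$. The average of the $Y_B$ has variance at most $1/k_u$. This proves (6).

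Let $u_*=m^{1/(2+\beta)}$, so that $u_*^2/m=\varepsilon_m^2$. By (5) there are constants $c_1<C_1$ such that, for large $m$,

$$L_u(1,0)\ge3/4\quad\text{if }u\le c_1u_*,\qquad L_u(1,0)\le1/4\quad\text{if }C_1u_*\le u\le2C_1u_*.$$

The sum of $1/k_u$ over dyadic $u\le2C_1u_*$ is $O(\varepsilon_m^2)$. Summing (6) and taking $A$ large gives

$$\max_{u\le2C_1u_*}|\hat L_u(p,q)-L_u(p,q)|=O_P(\varepsilon_m).$$

Thus $c_1u_*\le\hat u\le2C_1u_*$ with probability tending to one. In this range the main term of (5) is bounded away from zero and infinity, and the remainder is $O(\varepsilon_m^2)$. Consequently

$$\hat\Lambda(p,q)=\frac{\kappa\,\hat u^\beta}{(1+\beta)\,k_{\hat u}}\,(p^\sigma+q^\sigma)^{\sigma_0}\,\{1+O_P(\varepsilon_m)\}.$$

The factor $(p^\sigma+q^\sigma)^{\sigma_0}$ equals $1$, $2^\beta$ and $2^{\sigma_0}$ for the three pairs. This gives the rates for $\hat\beta$ and $\hat\sigma_0$. The rate for $\hat\kappa$ follows because $\log\hat u\le\log m$. Those for $\hat\sigma$ and $\hat\varrho$ follow by smoothness, since $\varepsilon_{n_1}\le\varepsilon_{n_2}$. □

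### A.3 Proofs of Section 4

#### A.3.1 Three lemmas

**Lemma 1.** *The density $G(v)$ is continuously differentiable in $(\sigma,\beta)$. Put $\Xi(v)=|\nabla_{\sigma,\beta}\log G(v)|$. Uniformly on compact subsets of $\{0<\beta<\sigma<1\}$:*

*(a) $f_\sigma(x)\ge cx^{-2}$ for $x\ge1$;*

*(b) $\int\Xi^2G\,dv\le C$;*

*(c) for $0<\Delta\le\delta$, with $a=sv/v_1$,*
$$\iint\Big\{1+\Xi(v)^2+\log^2\frac s\delta\Big\}\min\Big(1,\frac{|a|}\Delta\Big)\,s^{-1-\beta}G(v)\,ds\,dv\le C\Delta^{-\beta}\Big(1+\log^2\frac\delta\Delta\Big).$$

*Proof.* Let $\gamma=\sigma/(1-\sigma)$ and
$$A_\sigma(u)=\Big(\frac{\sin\sigma u}{\sin u}\Big)^{1/(1-\sigma)}\frac{\sin((1-\sigma)u)}{\sin\sigma u}.$$
Kanter's representation [13] states that $V$ has the law of $(A_\sigma(U)/E)^{1/\gamma}$, where $U$ is uniform on $(0,\pi)$ and $E$ is an independent standard exponential variable. So $(V,U)$ has density
$$p_\sigma(x,u)=\frac{\gamma}{\pi x}Ee^{-E},\qquad E=A_\sigma(u)x^{-\gamma}.$$

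From its formula, $A_\sigma(u)$ is bounded above and below by constant multiples of $(\pi-u)^{-1/(1-\sigma)}$. If $x\ge1$ and $x^{-\sigma}\le\pi-u\le2x^{-\sigma}$, then $E$ is bounded away from zero and infinity. Integrating over these $u$ gives $f_\sigma(x)\ge cx^{-1-\sigma}$, which implies (a).

The same formula gives $|\log A_\sigma|+|\partial_\sigma\log A_\sigma|\le C(1+|\log\sin u|)$. Therefore
$$|\log x|+|\partial_\sigma\log p_\sigma(x,u)|\le C(1+E)(1+|\log E|+|\log\sin u|).$$
In particular $|\partial_\sigma p_\sigma|\le Cx^{-1}(1+|\log\sin u|)$, so we may differentiate $f_\sigma=\int p_\sigma\,du$ under the integral sign. It follows that $\partial_\sigma\log f_\sigma(V)$ is the conditional mean of $\partial_\sigma\log p_\sigma(V,U)$ given $V$.

Hence $\Xi$ and each $\log v_\ell$ have bounded moments of every order under $\prod f_\sigma$. Since $\beta<\sigma$, the variable $|v|^\beta$ has a bounded moment of some order greater than one. By Hölder's inequality,
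$$\int\{1+\Xi(v)^2+\log^2(|v|/v_1)\}\,|v|^\beta\prod_\ell f_\sigma(v_\ell)\,dv\le C.$$
This gives (b). It also gives (c), after the substitution $s=\Delta z\,v_1/|v|$, because $\int_0^\infty(1+\log^2z)\min(1,z)z^{-1-\beta}dz\le C$. □

For the next lemma, let $\mathsf M$ be the set of vectors, of a fixed length, of finite nonnegative measures on an interval. Let $\|\mu\|$ be the total mass of $\mu\in\mathsf M$.

**Lemma 2.** *Let $K$ be a Markov kernel from $\mathsf M$ to a sample space such that, for some $\Delta>0$,*
$$\chi^2\big(K(\mu+\mu')\,\|\,K(\mu)\big)\le C_0\|\mu'\|^2/\Delta^2\qquad\text{whenever }\mu,\mu'\in\mathsf M,\ \|\mu'\|\le\Delta.\tag{7}$$
*For $t\in[0,1]$, let $\omega_1,\omega_2,\dots$ be independent marks with positive densities $q_{i,t}$, continuously differentiable in $t$. Suppose that $\partial_t\log q_{i,t}=\eta\,g_{i,t}$, with $\eta>0$ and $\mathbb E_tg_{i,t}^2\le C_0$. Let $\mu_i=\mu_i(\omega_i)\in\mathsf M$ satisfy $\sum_i\|\mu_i\|<\infty$ almost surely, and put*
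$$Q_t=\mathbb E_tK\Big(\sum_i\mu_i\Big),\qquad D_t=\sum_i\mathbb E_t\big[(1+g_{i,t}^2)\min(1,\|\mu_i\|/\Delta)\big].$$
*Then $H^2(Q_0,Q_1)\le C\eta^2\int_0^1(1+D_t)^2dt$, where $C$ depends only on $C_0$.*

*Proof.* By (7), $\mathrm{TV}(K(\mu+\mu'),K(\mu))\le C\min(1,\|\mu'\|/\Delta)$. So $Q_0$ and $Q_1$ are limits in total variation of the laws obtained from finitely many marks, and we may assume that the number of marks is finite.

Let $Z$ be the output of the kernel. By Fubini's theorem the density of $Q_t$ with respect to $Q_0$ is absolutely continuous in $t$, with logarithmic derivative $\eta\,\mathbb E_t[\sum_ig_{i,t}\mid Z]$. Also $\mathbb E_tg_{i,t}=0$ for almost every $t$. Minkowski's inequality gives
$$H(Q_0,Q_1)\le\frac\eta2\int_0^1\Big\|\mathbb E_t\Big[\sum_ig_{i,t}\,\Big|\,Z\Big]\Big\|_{L^2(Q_t)}dt.$$
Fix such a $t$ and drop it from the notation. It suffices to prove that
$$\Big|\sum_i\mathbb E[g_i\varphi(Z)]\Big|\le C(\sqrt D+D)\qquad\text{for bounded }\varphi\text{ with }\mathbb E\varphi(Z)^2\le1.\tag{8}$$

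Let $A_i=\{\|\mu_i\|\le\Delta\}$, and call $i$ *light* if $\mathbb P(A_i)\ge1/2$. Set $\bar g_i=(g_i-\mathbb E[g_i\mid A_i])\mathbb 1_{A_i}$ for light $i$, and $\bar g_i=0$ otherwise. The variables $g_i-\bar g_i$ are independent and centered. For light $i$,
$$\mathbb E(g_i-\bar g_i)^2=\mathbb E[g_i^2;A_i^c]+\frac{\mathbb E[g_i;A_i^c]^2}{\mathbb P(A_i)}\le2\,\mathbb E[g_i^2;A_i^c].$$
For the other indices, $\mathbb Eg_i^2\le2C_0\mathbb P(A_i^c)$. By the Cauchy–Schwarz inequality, the sum $\sum_i(g_i-\bar g_i)$ contributes at most $C\sqrt D$ to (8).

Now fix a light $i$, and let $K_i(\mu)=\mathbb EK(\mu+\sum_{j\ne i}\mu_j)$. This kernel satisfies (7), by joint convexity of $\chi^2$. Put $F(\mu)=K_i(\mu)\varphi$ and $S(\mu)=(K_i(\mu)\varphi^2)^{1/2}$. If $\|\mu\|,\|\mu'\|\le\Delta$, comparing both $F(\mu)$ and $F(\mu')$ with $F(\mu+\mu')$ gives
$$|F(\mu)-F(\mu')|\le C\{\|\mu'\|S(\mu)+\|\mu\|S(\mu')\}/\Delta.$$
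Let $(g,\mu)$ and $(g',\mu')$ be independent copies of $(g_i,\mu_i)$ conditioned on $A_i$. Then $\mathbb ES(\mu)^2\le2$ and $\mathbb Eg^2\le2C_0$. Hence
$$
\begin{aligned}
|\mathbb E[\bar g_i\varphi(Z)]|&=\mathbb P(A_i)\,\big|\mathbb E[g\{F(\mu)-F(\mu')\}]\big|\\
&\le\frac C\Delta\Big\{\mathbb E\|\mu'\|\;\mathbb E[|g|S(\mu)]+\mathbb E[|g|\,\|\mu\|]\;\mathbb ES(\mu')\Big\}\\
&\le C\,\mathbb E\big[(1+|g_i|)\,\|\mu_i\|/\Delta;\ A_i\big].
\end{aligned}
$$
These terms sum to at most $CD$, which proves (8). □

**Lemma 3.** *(a) If $\xi$ is gamma distributed with shape $d+2$ and unit rate, then $\chi^2(\xi+x\,\|\,\xi)\le Cx^2$ for $0\le x\le1$.*

*(b) Let $h,h'$ be bounded hazards on an interval $I$, with $h\ge h_0>0$ and $0\le h'-h\le x$. Let $P,P'$ be the laws of the corresponding lifetimes, started at the left end of $I$ and censored at its right end. If $I$ is bounded, then $1+\chi^2(P'\|P)\le e^{|I|x^2/h_0}$. If $I$ is a half-line and $x^2\le h_0^2/2$, then $1+\chi^2(P'\|P)\le e^{2x^2/h_0^2}$.*

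*Proof.* (a) The likelihood ratio is $e^x(1-x/\xi)_+^{d+1}$. It differs from one by at most $e^x-1+(d+1)x/\xi$, and $\mathbb E\xi^{-2}<\infty$.

(b) Let $h''=(h')^2/h$, so that $h''\ge h_0$. Writing out the likelihoods gives
$$1+\chi^2(P'\|P)=\mathbb E_{h''}\exp\Big\{\int_{I\cap(0,X]}\frac{(h'-h)^2}h\Big\}.$$
The first bound follows at once. For the second, the time at risk under $h''$ is stochastically smaller than an exponential variable with rate $h_0$. The expectation is thus at most $(1-x^2/h_0^2)^{-1}\le e^{2x^2/h_0^2}$. □

#### A.3.2 Proof of Theorem 2

In case (i), put $m=n_1$ and $J=\{1,\dots,d\}$. In case (ii), put $m=n_2$ and $J=\{2,\dots,d\}$. Every group in $J$ has at most $m$ subjects. Set
$$\delta=m^{-1/(2+\beta)},\qquad M=\delta^{-\beta}=m\delta^2=\varepsilon_m^{-2}.$$

Join $\bar\nu_\theta$ to $\bar\nu_{\theta'}$ by the intensities $\bar\nu_t=b_ts^{-1-\beta_t}G_t(v)$, $0\le t\le1$, for which $\sigma_t$, $\beta_t$ and $\log(b_t\delta^{-\beta_t})$ are affine in $t$. By hypothesis, the three slopes are bounded in absolute value by some $\eta>0$ with $\eta^2M\to0$. Thus $cM\le b_t\delta^{-\beta_t}\le CM$, and

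$$|\partial_t\log\bar\nu_t|\le C\eta\{1+\Xi_t(v)+|\log(s/\delta)|\}.\tag{9}$$

In case (ii) the last term in (9) is absent. We take $m$ large throughout.

*Step 1: anchors.* Let $\delta(y)=\delta y^{1/(2\beta)}$. We define a finite Poisson process, whose points we call anchors, as follows.

- The times $y$ have intensity $c^\circ My^{-1/2}$ on $(M^{-2},1]$.
- The jump is $a=\delta(y)\xi$, where $\xi_1,\dots,\xi_d$ are independent gamma variables with shape $d+2$.
- With $\xi_*=\min(1,\xi_1,\dots,\xi_d)$, the variable $z=r/\delta(y)$ is uniform on $[\xi_*/2,\xi_*]$.

The pair $(r,a)$ determines $(s,v)$. Let $\nu^\circ$ be the resulting intensity. We claim that, for a small enough constant $c^\circ$,
$$\nu^\circ\le\bar\nu_t/2\qquad\text{for all }t\in[0,1].\tag{10}$$

Since $\eta\log M\to0$, we have $b_t\delta(y)^{-\beta_t}\ge cMy^{-1/2}$ for $M^{-2}<y\le1$. On the support of $\nu^\circ$ we have $z\le1$ and $\xi_\ell/z\ge1$. There, by Lemma 1(a), the density of $\bar\nu_t$ in the coordinates $(z,\xi,y)$ is at least
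$$cMy^{-1/2}z^{-1-\beta_t-d}\prod_\ell f_{\sigma_t}(\xi_\ell/z)\ge cMy^{-1/2}\xi_*^{d-1}\prod_\ell\xi_\ell^{-2}.$$
The density of $\nu^\circ$ is at most $2c^\circ My^{-1/2}\xi_*^{-1}\prod_\ell\xi_\ell^{d+1}e^{-\xi_\ell}$. Since $\prod_\ell\xi_\ell^{d+3}e^{-\xi_\ell}\le C\xi_*^d$, (10) follows.

Let $\tau_1<\dots<\tau_N$ be the anchor times. They can be written as $\tau_j=x_j^2$, where
$$x_0=1/M,\qquad x_j=x_{j-1}+E_j/M,\qquad N=\max\{j:x_j\le1\},$$
and the $E_j$ are independent exponential variables with rate $2c^\circ$. We discard the event that there is no anchor in $[1/2,1]$, whose probability tends to zero. The cells are
$$I_1=(0,\tau_1],\qquad I_j=(\tau_{j-1},\tau_j]\quad(2\le j\le N),\qquad I_{N+1}=(\tau_N,\infty).$$

*Step 2: removing the exponential tilt.* Fix $\zeta\in(0,1)$, which will tend to zero at the end. Define
$$\lambda_t=(\bar\nu_t-\nu^\circ)\mathbb 1_{\{s\le\zeta\}},\qquad \nu_t^*=\nu_\theta\mathbb 1_{\{s>\zeta\}}+\nu^\circ+\lambda_t.$$
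Let $e(\zeta)=\|(\nu_\theta-\bar\nu_\theta)\mathbb 1_{\{s\le\zeta\}}\|_1$. By Proposition 1, $e(\zeta)\to0$ as $\zeta\to0$.

We have $\nu^\circ\{s>\zeta\}\le CM\,\mathbb P(\xi_1>\zeta/\delta)\to0$. Proposition 1 and Scheffé's lemma give $\|(\nu_{\theta'}-\nu_\theta)\mathbb 1_{\{s>\zeta\}}\|_1\to0$. Using Proposition 1 once more on $\{s\le\zeta\}$, we obtain
$$\|\nu_0^*-\nu_\theta\|_1\le e(\zeta)+o(1),\qquad\|\nu_1^*-\nu_{\theta'}\|_1\le e(\zeta)+o(1).\tag{11}$$
By (4), we may generate the hazards from $\nu_0^*$ and $\nu_1^*$ at these costs in total variation. We take the three components of $\nu_t^*$ to be independent Poisson processes.

*Step 3: marks.* We represent the third component as a Poisson process of points $(s_i,y_i)$ with independent marks. Its intensity $\lambda(s,y)$, supported on $\{s\le\zeta\}$, will not depend on $t$.

In case (ii), take $\lambda=\int\lambda_t\,dv$. This does not depend on $t$, because $b_t$ and $\beta_t$ are constant. The mark is $v$. By (10), its density $\lambda_t/\lambda$ is at most $2G_t$.

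In case (i), take $\lambda=C^*Ms^{-1}(s/\delta)^{-\beta}e^{2|\log(s/\delta)|}$, with $C^*$ so large that
$$\lambda_t/\lambda\le\tfrac12e^{-|\log(s/\delta)|}G_t(v).$$
The mark equals $v$ with density $\lambda_t/\lambda$. With the remaining probability, which is at least $1/2$, it takes an extra value meaning "no jump".

By (10), $|\partial_t\log\lambda_t|\le2|\partial_t\log\bar\nu_t|$. Together with (9) and Lemma 1(b), this shows that in both cases the score of a mark is $\eta g_{i,t}$ with $\mathbb E_tg_{i,t}^2\le C$, uniformly in $(s_i,y_i)$. In case (i) we use here that $(1+x^2)e^{-|x|}$ is bounded, and that the score of the extra value is at most $2\int|\partial_t\lambda_t|\,dv/\lambda\le C\eta$ in absolute value.

Let $\mathcal G$ be the σ-field generated by the first component of $\nu_t^*$, the anchor times and the points $(s_i,y_i)$. In case (ii), include also the first coordinates of the anchor jumps. The law of these variables does not depend on $t$. In case (ii) they determine $\tilde h_1$, from which the first sample can be simulated. So it suffices to compare the laws of the samples in $J$ given $\mathcal G$.

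*Step 4: the origin.* The two estimates in this step are derived under $\theta$ and $\theta'$. By (11), they transfer to $\nu_0^*$ and $\nu_1^*$ with an additional error $e(\zeta)+o(1)$.

First, let $y=AM^{-2}$ with $A$ fixed. The probability of a death before time $y$ in the samples in $J$ is at most
$$d\,\mathbb E\big[1-e^{-my\tilde h_1(y)}\big]\le d\,y\,\Psi(my,0,\dots,0)\le C_AM^{-\beta}.$$
Here we used (2), $m=M^{1+2/\beta}$ and $\eta\log M\to0$. Since $M^2\tau_1=(1+E_1)^2$ is tight, we may forbid deaths in $I_1$ for the samples in $J$, leaving their hazards on the other cells unchanged. This costs $e(\zeta)+o(1)$ under each of $\nu_0^*$ and $\nu_1^*$.

Second, define
$$\underline h(y)=\zeta\,y^{1/\beta+1/2}.$$
Under $\theta'$, Markov's inequality and (2) give, for $y\le1$,
$$\mathbb P(\tilde h_\ell(y)\le z)\le e\,\mathbb Ee^{-\tilde h_\ell(y)/z}\le C\exp(-cyz^{-\beta'}).$$
Apply this with $y=2^{-i-1}$ and $z=\underline h(2^{-i})$, for $i\ge0$. By monotonicity, the probability that some hazard falls below $\underline h$ somewhere on $(0,1]$ is, for large $m$, at most
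$$e'(\zeta)=C\sum_{i\ge0}\exp\big(-c\,\zeta^{-\beta/2}2^{i\beta/4}\big).$$
This tends to zero with $\zeta$.

*Step 5: one cell.* Let $Z_j$ record which subjects of the groups in $J$ die in $I_j$, and when. For $j\le N$, let it also record the levels $(\tilde h_\ell(\tau_j))_{\ell\in J}$. The samples in $J$ are functions of $(Z_1,\dots,Z_{N+1})$.

Given $\mathcal G$ and $Z_1,\dots,Z_{j-1}$, the marks in $I_j$ keep their original independent laws, and so do the coordinates in $J$ of the $j$th anchor jump. The past affects $Z_j$ only through the set of survivors and the levels at $\tau_{j-1}$. Call the past *regular* if $j=1$ or if all these levels are at least $\underline h(\tau_{j-1})$.

Fix a regular past. Let $K(\mu)$ be the law of $Z_j$ when the third component contributes the vector of jump measures $\mu$ to the groups in $J$ on $I_j$. Define $\Delta_j\le\delta$ by
$$
\Delta_j^{-2}=\begin{cases}\delta(\tau_1)^{-2},&j=1,\\[2pt] \delta(\tau_j)^{-2}+m|I_j|/\underline h(\tau_{j-1}),&2\le j\le N,\\[2pt] \delta^{-2}+2m/\underline h(\tau_N)^2,&j=N+1.\end{cases}
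$$

Under $K(\mu)$, the survivors' lifetimes censored at the end of the cell and the coordinates of the new level are all independent. This is because the anchor sits at the right endpoint, and so does not affect deaths within the cell. Adding $\mu'$ raises each hazard by at most $\|\mu'\|$, and shifts each new level by at most $\|\mu'\|$. The quantity $1+\chi^2$ is multiplicative over independent coordinates, so Lemma 3 gives
$$1+\chi^2\big(K(\mu+\mu')\,\|\,K(\mu)\big)\le\exp(C\|\mu'\|^2/\Delta_j^2)\qquad\text{for }\|\mu'\|\le\Delta_j.$$

Thus (7) holds. By Lemma 2, the squared Hellinger distance between the conditional laws of $Z_j$ at $t=0$ and $t=1$ is at most
$$H_j^2:=C\eta^2\int_0^1(1+D_{j,t})^2dt,$$
where $D_{j,t}$ is the sum in Lemma 2 over the points with $y_i\in I_j$, with $\Delta=\Delta_j$. This bound is $\mathcal G$-measurable and is the same for all regular pasts.

Fix $\bar\beta$ with $\beta<\bar\beta<\min(1,5\beta/4)$, and put
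$$U_j=M\,|I_j\cap(0,1]|\,(\delta/\Delta_j)^{\bar\beta}.$$
Given the anchor times, $D_{j,t}$ is a Poisson sum of nonnegative terms, each at most $C$. By (9) and Lemma 1(c), its mean is at most
$$C\,|I_j\cap(0,1]|\;b_t\Delta_j^{-\beta_t}\{1+\log^2(\delta/\Delta_j)\}\le CU_j.$$
Its variance is then also at most $CU_j$. Therefore
$$\mathbb E[H_j^2\mid\tau_1,\dots,\tau_N]\le C\eta^2(1+U_j^2).\tag{12}$$

*Step 6: summing over the cells.* For $j\le N$ we have $M|I_j|\le2x_j(1+E_j)$ and $x_j/x_{j-1}\le1+E_j$. Since $m\delta^2=M$,
$$(\delta/\Delta_j)^2\le x_j^{-2/\beta}+\frac{M|I_j|}{\zeta\,x_{j-1}^{2/\beta+1}}\le C_\zeta(1+E_j)^{2/\beta+2}\,x_j^{-2/\beta}.$$
Using $\bar\beta/\beta\le5/4$ and $x_{j-1}\le x_j\le1$, we get
$$1+U_j^2\le C_\zeta(1+E_j)^C\,x_{j-1}^{-1/2}.$$
The variable $E_j$ is independent of $x_{j-1}$, so
$$\mathbb E\sum_{j\le N}(1+U_j^2)\le C_\zeta\Big(M^{1/2}+2c^\circ M\int_0^1x^{-1/2}dx\Big)\le C_\zeta M.$$
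For the last cell, $\tau_N\ge1/2$ gives $(\delta/\Delta_{N+1})^2\le C_\zeta M$, and $M(1-\tau_N)=O_P(1)$. Hence $U_{N+1}^2=O_P(M^{\bar\beta})=O_P(M)$. By (12),
$$\sum_{j\le N+1}H_j^2=O_P(\eta^2M)=o_P(1).\tag{13}$$

Given $\mathcal G$, let $\mathcal Q_0$ and $\mathcal Q_1$ be the laws of $(Z_1,\dots,Z_{N+1})$ at $t=0$ and $t=1$. Let $\mathcal Q$ be the law that uses the transition of $\mathcal Q_1$ after a regular past, and that of $\mathcal Q_0$ otherwise. Integrating the Hellinger affinity backwards over the cells gives $H^2(\mathcal Q_0,\mathcal Q)\le\sum_jH_j^2$. By (13), the mean of $\mathrm{TV}(\mathcal Q_0,\mathcal Q)$ tends to zero.

The laws $\mathcal Q$ and $\mathcal Q_1$ can be coupled to agree until the first irregular past. By Step 4, the mean of $\mathrm{TV}(\mathcal Q,\mathcal Q_1)$ is at most $e(\zeta)+e'(\zeta)+o(1)$.

Adding the costs incurred in Steps 2 and 4, the upper limit of the distance in the theorem is at most $5e(\zeta)+e'(\zeta)$. Let $\zeta\to0$. □

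#### A.3.3 Proof of Corollary 1

For $F\in\{\sigma,\sigma_0,\varrho\}$, keep $(\beta,\kappa,\alpha)$ fixed and take $\sigma'=\sigma+\sqrt{a_{\boldsymbol n}}\,\varepsilon_{n_2}$. Theorem 2(ii) applies. With $\beta$ fixed, both $\sigma_0=\beta/\sigma$ and $1/\varrho-1=(1-\sigma)/(1-\beta/\sigma)$ have strictly negative derivative in $\sigma$.

For $F\in\{\beta,\kappa\}$, keep $(\sigma,\alpha)$ fixed and take
$$\beta'=\beta+\sqrt{a_{\boldsymbol n}}\,\varepsilon_{n_1},\qquad\kappa'=\kappa\,n_1^{-(\beta'-\beta)/(2+\beta)}.$$
Since $(\beta'-\beta)\log n_1\to0$, we have $\theta'\to\theta$, the ratio of the rates tends to one, and Theorem 2(i) applies.

In every case $|F(\theta')-F(\theta)|\ge c\sqrt{a_{\boldsymbol n}}\,r_{\boldsymbol n}>2a_{\boldsymbol n}r_{\boldsymbol n}$ eventually. No estimate can be within $a_{\boldsymbol n}r_{\boldsymbol n}$ of both values. The two error probabilities therefore sum to at least $1-\mathrm{TV}$, which tends to one. □

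### A.4 Proofs of Section 5

#### A.4.1 Proof of Theorem 3

A continuous function of $(\sigma,\beta,\kappa)$ is consistently estimated by substituting the estimators of Theorem 1. Conversely, suppose that $\theta$ and $\theta'$ share these three coordinates. Then $\bar\nu_\theta=\bar\nu_{\theta'}$, so $\|\nu_\theta-\nu_{\theta'}\|_1<\infty$ by Proposition 1. By (4), the total variation distance between the two laws of $\boldsymbol X$ is bounded away from one, uniformly in $\boldsymbol n$. A consistently estimable function must therefore take the same value at $\theta$ and $\theta'$.

Now fix $(\sigma,\beta,\kappa)$ and let $\alpha\to0$. Then $c_0$ is proportional to $\alpha^{-\beta}$, so neither $\alpha$ nor $c_0$ is constant. Moreover $\mathbb E\tilde h_\ell(1)=c_0\alpha\to0$. Hence $\tilde S_\ell(t)\to1$ in probability, and the covariance tends to zero. For each $\alpha$, however, the covariance is the variance of
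$$\mathbb E[\tilde S_1(t)\mid\tilde\mu_0]=\exp\Big\{-\int\frac{(1+\alpha(t-y)_+)^\sigma-1}\sigma\,\tilde\mu_0(dy)\Big\},$$
which is strictly positive. So the covariance is not constant either. □

#### A.4.2 Proof of Corollary 2

The pairs $(\theta,\boldsymbol X)$ and $(\theta^*,\boldsymbol X)$ have the same law. By Theorem 1 and tightness of the prior, both $(\hat\sigma-\sigma)/\varepsilon_{n_2}(\theta)$ and $(\hat\sigma-\sigma^*)/\varepsilon_{n_2}(\theta^*)$ are $O_P(1)$. The same argument applied to $\hat\beta$ shows that $(\beta^*-\beta)\log n_2\to0$ in probability. Hence $\varepsilon_{n_2}(\theta^*)/\varepsilon_{n_2}(\theta)\to1$ in probability, and (i) follows.

By these facts, and since $a_{\boldsymbol n}$ is arbitrary, it suffices to prove (ii) with $\sigma$ in place of $\sigma^*$. Work in the coordinates $(\sigma,\beta,\kappa,\alpha)$, and let $\pi$ be the prior density, extended by zero. Put
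$$\mathcal A(\theta)=\{|\sigma-x_{\boldsymbol n}(\boldsymbol X)|\le a_{\boldsymbol n}\varepsilon_{n_2}(\theta)\}.$$
Fix an integer $k$. For $i=1,\dots,k$, let $\theta_i$ be $\theta$ with $\sigma$ increased by $3i\,a_{\boldsymbol n}\varepsilon_{n_2}(\theta)$. This shift depends on $\theta$ only through $\beta$, and the events $\mathcal A(\theta_i)$ are disjoint. For each $i$,
$$
\begin{aligned}
\int\mathbb P_\theta(\mathcal A(\theta_i))\,\pi(\theta)\,d\theta&=\int\mathbb P_{\theta_i}(\mathcal A(\theta_i))\,\pi(\theta)\,d\theta+o(1)\\
&=\int\mathbb P_\theta(\mathcal A(\theta))\,\pi(\theta)\,d\theta+o(1),
\end{aligned}
$$
where $\mathbb P_{\theta_i}$ is read as zero outside the parameter space. The first equality follows from Theorem 2(ii) and dominated convergence. The second follows from continuity of translations in $L^1(d\sigma)$ for fixed $(\beta,\kappa,\alpha)$, and dominated convergence again.

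The left sides sum to at most one. So the upper limit of the last integral is at most $1/k$, and $k$ is arbitrary. □

## References

[1] Aït-Sahalia, Y. and Jacod, J. (2009) Estimating the degree of activity of jumps in high frequency data. *Ann. Statist.* **37**, 2202–2244.

[2] Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993) *Statistical models based on counting processes.* Springer, New York.

[3] Balocchi, C., Favaro, S. and Naulet, Z. (2022) Bayesian nonparametric inference for "species-sampling" problems. arXiv:2203.06076.

[4] Bull, A.D. (2016) Near-optimal estimation of jump activity in semimartingales. *Ann. Statist.* **44**, 58–86.

[5] Camerlenghi, F., Lijoi, A. and Prünster, I. (2021) Survival analysis via hierarchically dependent mixture hazards. *Ann. Statist.* **49**, 863–884.

[6] De Blasi, P., Peccati, G. and Prünster, I. (2009) Asymptotics for posterior hazards. *Ann. Statist.* **37**, 1906–1945.

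[7] Del Sole, C., Lijoi, A. and Prünster, I. (2026) Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

[8] Dykstra, R. and Laud, P. (1981) A Bayesian nonparametric approach to reliability. *Ann. Statist.* **9**, 356–367.

[9] Franssen, S.E.M.P. and van der Vaart, A.W. (2022) Empirical and full Bayes estimation of the type of a Pitman–Yor process. arXiv:2208.14255.

[10] Gloter, A. and Hoffmann, M. (2007) Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.* **35**, 1947–1974.

[11] Jacod, J., Li, Y., Mykland, P.A., Podolskij, M. and Vetter, M. (2009) Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* **119**, 2249–2276.

[12] Jing, B.-Y., Kong, X.-B. and Liu, Z. (2011) Estimating the jump activity index under noisy observations using high-frequency data. *J. Amer. Statist. Assoc.* **106**, 558–568.

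[13] Kanter, M. (1975) Stable densities under change of scale and total variation inequalities. *Ann. Probab.* **3**, 697–707.

[14] Mies, F. (2020) Rate-optimal estimation of the Blumenthal–Getoor index of a Lévy process. *Electron. J. Stat.* **14**, 4165–4206.

[15] Todorov, V. (2015) Jump activity estimation for pure-jump semimartingales via self-normalized statistics. *Ann. Statist.* **43**, 1831–1864.

[16] Zhang, H. (2004) Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. *J. Amer. Statist. Assoc.* **99**, 250–261.
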